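\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{{\bf E}}\newcommand{\Var}{{\bf Var}}\newcommand{\Cov}{{\bf Cov}}
\newcommand{\R}{\mathbb R}\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\epsilon}\newcommand{\half}{\tfrac12}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\be}{\mathbf e}\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}

\begin{document}
\title{Iterative Maximum Likelihood Can Fail to Learn\\ on Networks of Bounded Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every vertex of a connected undirected graph holds an independent sample from $N(\mu,1)$. In each round it replaces its estimator of $\mu$ by the minimum variance unbiased combination of its own and its neighbors' estimators. Mossel and Tamuz, who introduced this process, showed that on the interval of length four its limiting variance exceeds the optimum by about seven percent. They also showed that the limiting variance tends to zero whenever the maximal degree tends to infinity.

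We construct arbitrarily large graphs of bounded degree on which the process converges and the variance of the limit stays above an absolute constant. The worst case price of anarchy is therefore linear in the number of agents, which matches the trivial upper bound. On the same graphs simple averaging is optimal up to a constant factor.
\end{abstract}

\section{Introduction}
A basic test of a rule for social learning is whether a large society that follows it comes close to the truth. Repeated averaging \cite{DeGroot} passes this test on connected undirected graphs of bounded degree \cite{GJ}. Bayesian agents who have Gaussian signals and remember everything pass it on all connected graphs, where they reach the optimal estimator in finitely many rounds \cite{DVZ,MOT}.

Mossel and Tamuz \cite{MT} proposed a rule that lies between these two. Their agents know the graph and combine optimally what they currently see, but they keep no record of earlier rounds. The main theorem of \cite{MT} solves this process on the interval of length four. There the \emph{price of anarchy}, the ratio of the limiting variance to the optimal one, is $4(2-\sqrt3)\approx1.07$. On the basis of simulations they conjectured that the ratio is unbounded, and of order $\sqrt{|V|}$ on long intervals. They proved that the limiting variance vanishes along growing transitive graphs, and along graphs of growing maximal degree. Stolarczyk et al.\ \cite{SBBMJ} later studied the same update in directed layered networks. They found an example whose variance does not vanish, in which one agent is observed by unboundedly many others. By the result on maximal degrees, no such example is possible in the undirected model.

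This leaves three questions:
\begin{itemize}
\item Does the limiting variance vanish along every sequence of growing connected graphs?
\item How large can the price of anarchy be?
\item How much worse than simple averaging can the greedy rule be?
\end{itemize}
We answer the first negatively, and the other two up to a constant factor.

\subsection{Formal Definition of the Model}
All graphs are undirected and have a loop at each vertex, so the neighborhood $N(v)$ contains $v$. The signals $X_v=X_v(0)$, $v\in V$, are independent with law $N(\mu,1)$. The estimator $X_v(t+1)$ is the unique element of least variance in the affine hull of $\{X_w(t):w\in N(v)\}$. In particular $\Var[X_v(t)]$ is nonincreasing in $t$. If all the $X_v(t)$ have a common limit we call it $X(\infty)$.

As in \cite{MT}, we compare it to the limit of simple averaging and to the optimal estimator:
\[
Y(\infty)=\frac{\sum_v|N(v)|X_v}{\sum_v|N(v)|},\qquad Z(\infty)=\frac1{|V|}\sum_vX_v .
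\]

\subsection{Statements of the main results}
\begin{itemize}
\item Greedy agents can fail to learn.
\begin{theorem*}[\ref{thm:main}]
There are constants $K$, $n_0$ and $\rho>0$ with the following property. For every $n\ge n_0$ there is a connected graph $G_n$, with $Kn$ vertices and degrees at most $3K$, on which the process converges and $\Var[X(\infty)]\ge\rho$. There is also an infinite connected graph, with degrees at most $3K$, on which $\Var[X_v(t)]\ge\rho$ for all $v$ and $t$.
\end{theorem*}
Thus the degree hypothesis of \cite[Proposition 3.1]{MT} cannot be removed.

\item On $G_n$ the price of anarchy is at least $\rho|V|$, and on any graph it is at most $|V|$. Its worst value over graphs with at most $N$ vertices is therefore $\Theta(N)$.

\item On $G_n$ we have $\Var[Y(\infty)]\le3K/|V|$. Hence the worst value of $\Var[X(\infty)]/\Var[Y(\infty)]$ is $\Theta(N)$ as well.
\end{itemize}

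The proof has two parts. Section~\ref{sec:general} shows that, by replacing the vertices of a certain simple graph with finite gadgets, one can prescribe the estimators at a given time almost at will. Section~\ref{sec:example} chooses estimators from which the variance never falls by more than half. The analysis behind this choice is in Appendix~\ref{app}. The constants are very large, and we make no attempt to estimate them.

Two ideas in the appendix come from elsewhere. The near periodicity of the process, and the monotone quantity $\sigma$, are adapted from Akaike's analysis of steepest descent \cite{Akaike}; see also \cite{Forsythe,PWZ}. The determinant $\Phi(z)$ is modeled on the generating function for the integrals of the geodesic flow on a quadric, as in Moser \cite{Moser}. We prove everything that we use.

\section{General Proofs}\label{sec:general}
\subsection{Prescribing the Estimators}
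In this section vertices are arranged in finite \emph{cells} indexed by $\Z$. All objects and choices are invariant under the shift $S$ of the cells.

The \emph{shadowed line} has two vertices in each cell, a \emph{leader} and a \emph{shadow}. Two vertices in equal or consecutive cells are adjacent unless they are distinct shadows. A \emph{cover} of one graph by another is a surjective, cell preserving map $\pi$ with $\pi(N(v))=N(\pi(v))$ for all $v$. We say that $v$ lies over $\pi(v)$.

Estimators are represented in a real inner product space. Its orthonormal basis consists, in each cell, of one \emph{signal} and finitely many \emph{pads}. Let $\one$ be the linear functional that equals $1$ on signals and $0$ on pads. A vector $x$ is \emph{unbiased} if $\one(x)=1$, and in that case we set
\[
R_x(\xi)=\one(\xi)-\ip x\xi/|x|^2 .
\]
The normal equations give the following criterion.
\begin{quote}
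$(*)$ An unbiased $x$ is the shortest unbiased vector of a linear subspace if and only if it belongs to that subspace and $R_x$ vanishes there.
\end{quote}
A \emph{realization} on a graph is a shift equivariant linear map $\iota$ from vectors to combinations of the $X_v$, such that $\E[\iota\xi]=\one(\xi)\mu$ and $\Cov(\iota\xi,\iota\xi')=\ip\xi{\xi'}/M$ for a constant $M$. An agent \emph{holds} $x$ when its estimator is $\iota x$.

\begin{proposition}\label{prop:realize}
Let $T\ge2$, and let $x\perp u$ be rational vectors supported in the cells $[-T,T]$, with $\one(x)=1$ and $\one(u)=0$. Suppose that the vectors $S^ix$ and $S^iu$, $|i|\le T$, have linearly independent projections on the pads of cell $0$. Then some connected cover of the shadowed line has a realization such that, at time $T$, the agents over the $i$th leader hold $S^ix$ and the agents over the $i$th shadow hold $S^i(x-u)$.
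\end{proposition}

We build the graph backwards in time. A \emph{scheme of level $t\ge2$} is a cover $\mathcal G$ of the shadowed line, together with a rational unbiased vector $x_a$ for each vertex $a$, supported within $t$ cells of $a$. Writing $R_a=R_{x_a}$, we require:
\begin{enumerate}
\item[(S1)] For each cell, the vectors $x_a$ with $a$ within $t$ cells of it have linearly independent projections on its pads.
\item[(S2)] If $N(a)\setminus\{a\}\subseteq N(a')$ then $R_{a'}(x_a)=0$.
\item[(S3)] Cell $i$ has a vertex $h_i$ that is adjacent to all vertices of the cells $i\pm1$.
\end{enumerate}
The data of the proposition form a scheme of level $T$ on the shadowed line itself. Here $h_i$ is the leader. The only case of (S2) with $a'\ne a$ is that of a shadow $a$ and its own leader $a'$, and there (S2) says that $x\perp u$.

For $b$ in cell $i$, let $C(b)$ be the set of cells within distance $t-1$ of $i$, with one exception: if $t=2$ and $b\notin N(h_i)$, we omit cell $i$. Let $\mathcal U_b$ be the space of vectors supported in $C(b)$ on which every $R_a$, $a\in N(b)$, vanishes.

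\begin{lemma}\label{lem:split}
There are rational $\xi_{ab}\in\mathcal U_b$ with $x_a=\sum_{b\in N(a)\setminus\{a\}}\xi_{ab}$.
\end{lemma}
\begin{proof}
Let $a$ be in cell $i$, and let $\varphi$ be a functional that vanishes on all these $\mathcal U_b$. It suffices to show that $\varphi(x_a)=0$. On the cells $C(b)$, $\varphi$ is a combination of the $R_{a'}$ with $a'\in N(b)$.

Compare the combinations for $b$ and for $h_{i+1}$ on the pads of one cell: cell $i+1$ if $b$ is in cell $i$, and cell $i$ otherwise. This cell is in $C(b)\cap C(h_{i+1})$, and every $a'$ involved is within two cells of it. By (S1) the coefficients agree. So a single combination serves for all $b$, and it involves only vertices $a'$ adjacent to every $b$. Since $C(h_{i-1})\cup C(h_{i+1})$ contains the support of $x_a$, (S2) gives $\varphi(x_a)=0$.
\end{proof}

\subsection{Going Back One Round}
\begin{lemma}\label{lem:back}
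Every scheme $\mathcal G$ of level $t\ge3$ is covered by a scheme $\mathcal G'$ of level $t-1$, with additional pads, that has the following property. If $w$ lies over $a$, then $x_a$ is the shortest unbiased vector in the span of $\{x_{w'}:w'\in N(w)\}$.
\end{lemma}
\begin{proof}
Each $\mathcal U_b$ contains a rational unbiased vector. Otherwise $\one$ would be a combination of the $R_a$, $a\in N(b)$, on $C(b)$, and (S1) would force this combination to be zero. List, for each $b$, five copies of such a vector and the vectors $\xi_{ab}$, $a\in N(b)\setminus\{b\}$.

We modify the lists using new pads, on which all the $R_a$ vanish. Each of the five copies receives a private pad in every cell of $C(b)$. Next, for each vertex $a$ and cell $j$, consider the $\xi_{ab}$ with $j\in C(b)$. Add to them rational vectors whose only linear relation is that their sum is zero, built from pads of cell $j$ reserved for this pair $(a,j)$. We still have $\sum_b\xi_{ab}=x_a$.

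Consider a linear relation, on the pads of cell $j$, among the lists with $j\in C(b)$. The new pads show that the copies do not appear in it and that the coefficient of $\xi_{ab}$ depends only on $a$. It is then a relation among the $x_a$, and is trivial by (S1). Finally, make each $\xi_{ab}$ unbiased by adding a multiple of the first copy in its list. This preserves spans and independence.

The vertices of $\mathcal G'$ over $b$ are the entries of its list. Join the fibers over distinct adjacent vertices completely. Inside each fiber use the complement of a spanning cycle, with loops. This is a cover, and (S1) and (S3) hold. Since the cycles have length at least five, $N(w)\setminus\{w\}\subseteq N(w')$ forces $w'=w$, so (S2) holds too. A vertex over $a$ sees only vectors in the kernel of $R_a$, and their span contains $x_a$. Now apply $(*)$.
\end{proof}

\subsection{The First Two Rounds}
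\begin{lemma}\label{lem:base}
Every scheme of level $2$ has a connected cover and a realization in which the agents over $a$ hold $x_a$ at time $2$.
\end{lemma}
\begin{proof}
The agents are \emph{holders} and \emph{relays}. We first choose small positive rationals $s,\lambda,s'$, in this order. We then choose $M$ divisible enough for all the counts below to be integers and all group sizes to be even.

\emph{Holders.} The holders of cell $i$ lie over $h_i$. They form one group of size $M$ for the signal, and two groups of size $Ms^2/2$ for each pad. Represent a signal by the indicator of its group, and a pad by the function with values $\pm1/s$ on its two groups. Extend this to a linear map $\xi\mapsto\tilde\xi$, with $\tilde\xi=0$ on relays. Then $\iota\xi=M^{-1}\sum_v\tilde\xi(v)X_v$ is a realization, and $R_a$ extends to all finitely supported functions by
\[
R_a(F)=\frac1M\sum_vF(v)\big(1-\tilde x_a(v)/|x_a|^2\big).
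\]
At time $1$ agent $w$ averages the signals in $N(w)$. By $(*)$ we need two properties:
\begin{enumerate}
\item[(i)] $R_a(1_{N(w)})=0$ whenever $w$ lies over a vertex of $N(a)$;
\item[(ii)] $\tilde x_a\in\operatorname{span}\{1_{N(w)}:w\in N(v)\}$ whenever $v$ lies over $a$.
\end{enumerate}

There is a positive rational function $\psi_i$ on the holders of cell $i$, constant on groups, with $R_a(\psi_i)=-1$ for all $a$ within two cells of $i$. To see this, start with the function equal to $1$ on the signal group and to $s^{-2}$ on the other groups. Its images under the $R_a$ do not depend on $s$. By (S1) they can be corrected to $-1$ by adding a fixed combination of pads. The correction has values $O(1/s)$, so the sum is positive for small $s$.

\emph{Relays.} Let $\Gamma$ be the graph, with loops, that consists of an independent set of size four, a clique of size four, and a $2$-regular bipartite graph between them. Put $g_y=2$ on the independent set and $g_y=-1$ on the clique. Then
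\begin{equation}\label{eq:gamma}
\sum_yg_y1_{N(y)}=0,\qquad\sum_yg_y|N(y)|=0,\qquad\sum_yg_y=4 .
\end{equation}
For each vertex $b$ of the scheme and each $y\in\Gamma$, place $\lambda M$ relays of \emph{type} $(b,y)$ over $b$. Join them to all relays with types in $N(b)\times N(y)$. Divide the relays of type $(b,y)$ equally among the \emph{profiles}
\[
\varrho=\lambda\frac{|N(b)||N(y)|}{|C(b)|}\sum_{j\in C(b)}\psi_j\ \pm\ s'\tilde\xi_{ab},
\qquad a\in N(b)\setminus\{b\}.
\]
These take values in $(0,1)$ on the holders of $C(b)$. Cut every group into $M_0$ equal slices, where $M_0$ is a common denominator of these values. A relay with profile $\varrho$ is joined to a union of slices whose density in each group is $\varrho$. All such unions are used equally often.

\emph{Edges between holders.} A holder $v$ of cell $i$ now has $\Lambda M\psi_i(v)$ relay neighbors, for a constant $\Lambda=O(\lambda^2)$. For $|i-j|\le1$, join $v$ to a fraction $\Lambda\psi_i(v)\psi_j(v')/3$ of the group of each holder $v'$ of cell $j$. This fraction is symmetric and less than one, so biregular graphs achieve it. Inside a group we use a regular graph with loops. The resulting graph is a cover, and it is connected because the schemes and $\Gamma$ are. (A scheme is connected by (S3).)

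\emph{Property (i).} For a relay of type $(b,y)$, the relay neighbors contribute $\lambda|N(b)||N(y)|$ to $R_a$. The holder neighbors contribute $R_a(\varrho)$, which is the negative of this number. For a holder $v$ the two contributions are $\Lambda\psi_i(v)$ and $-\Lambda\psi_i(v)$.

\emph{Property (ii).} It suffices to obtain each $\tilde\xi_{ab}$. A relay over $a$ sees all relays of some type $(b,y)$. It averages their indicators over each of the two profiles for $\xi_{ab}$, and subtracts one average from the other.

Now let $v$ be a holder. Let $F_v$ equal $1$ on its slice, $-1/(M_0-1)$ on the rest of its group, and $0$ elsewhere. Among the neighbors $w$ of $v$ with type $(b,y)$ and profile $\varrho$, the average of $1_{N(w)}$ is
\[
\varrho+(1-\varrho(v))F_v+1_{N(b)\times N(y)} .
\]
The difference between the two signs is a nonzero multiple of $\tilde\xi_{ab}-\tilde\xi_{ab}(v)F_v$. The mean of the two signs, summed over $y$ with weights $g_y$, is $4F_v$ by \eqref{eq:gamma}. So $\tilde\xi_{ab}$ is in the span.
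\end{proof}

Proposition~\ref{prop:realize} follows by applying Lemma~\ref{lem:back} $T-2$ times and then Lemma~\ref{lem:base}, since a composition of covers is a cover.

\section{An Analytic Example}\label{sec:example}
\subsection{The Shadowed Cycle}
We now index the cells by $\Z/n\Z$. Let $\be_0,\dots,\be_3$ be vectors whose shifts together form an orthonormal system, and put
\[
L=\tfrac14(2-S-S^{-1}),\qquad\tau=1-2L,\qquad\omega=L(1-L).
\]
Our vectors have the form $v=\sum_jP_j(L)\be_j$ with real polynomials $P_j$. Writing $v(\lambda)=(P_j(\lambda))_j\in\R^4$, we have
\begin{equation}\label{eq:parseval}
|v|^2=\frac1n\sum_{i=0}^{n-1}|v(\lambda_i)|^2,\qquad\lambda_i=\sin^2(\pi i/n).
\end{equation}

Suppose that the $i$th leader holds $S^ix$ and the $i$th shadow holds $S^iy$, where $x-y$ is a nonzero multiple of a vector $u\perp x$. The directions $(S-S^{-1})x$ and $(S-S^{-1})u$ are orthogonal to all vectors of the above form, so they play no role in the update. The new vector $y'$ of the shadow is thus the shortest in $x+\operatorname{span}(u,Lx)$. The new vector $x'$ of the leader is the shortest in $x+\operatorname{span}(u,Lx,Lu)$. Define
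\begin{equation}\label{eq:rec}
\begin{aligned}
x'&=x+bu-L(ax+eu),&\quad x'&\perp u,\ Lx,\ Lu,\\
u'&=u-L(fx+gu),& u'&\perp u,\ Lx,
\end{aligned}
\end{equation}
where the orthogonality conditions determine the five scalars. Then $x'\perp u'$, and
\begin{equation}\label{eq:theta}
x'-y'=\Theta u'/|u'|^2,\qquad\text{where }\Theta=-\ip x{u'} .
\end{equation}
As long as \eqref{eq:rec} is well defined and $\Theta\ne0$, it therefore describes the process. It also describes the process on any cover, since an agent sees the same set of estimators as the vertex below it.

\subsection{The Initial State}
Fix a small $\eps>0$, and define $B_1,B_2>0$ by
\[
\frac{B_1+B_2}{1+B_1+B_2}=\half+\eps,\qquad\frac{B_2}{1+B_1+B_2}=2\eps^4 .
\]
For a large even $T$ let $m=T-4$ and $\eta_0=T^{-2}\sqrt{2T+1}$. Choose positive rationals $\eta_1,\eta_2$ with $8m\eta_j^2\to B_j$ as $T\to\infty$. We start \eqref{eq:rec} at time $T$ from
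\begin{equation}\label{eq:init}
\begin{aligned}
x_T&=\tau^m(1-L+\eta_1L)\be_0+\eta_2\tau^m\big[(1+\tau)(1-8(m+1)\omega)-\tau\big]\be_1+\eta_0\be_2,\\
u_T&=\tau^m\be_1+\eta_0\be_3 .
\end{aligned}
\end{equation}
Assume $n\ge20T$. The averages in \eqref{eq:parseval} that we need are then integrals, with $\tau$ the cosine of a uniform angle. Odd powers of $\tau$ integrate to zero. With $\nu=\int\tau^{2m}\asymp m^{-1/2}$,
\begin{equation}\label{eq:moments}
\int\omega\tau^{2m}=\frac\nu{8(m+1)},\qquad\int\omega^j\tau^{2m}=O(\nu m^{-j})\quad(j\le4).
\end{equation}
In particular $x_T\perp u_T$.

\begin{proposition}\label{prop:stall}
There are $\eps$ and $T$ such that the following holds for every $n\ge20T$. The recursion \eqref{eq:rec} started from \eqref{eq:init} is defined for all $t\ge T$, and $\Theta_t>0$ throughout. The vectors $x_t$ converge, and $|x_t|^2\ge\half|x_T|^2$ for all $t$.
\end{proposition}

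The proof is in Appendix~\ref{app}. The following heuristic may help in reading it. The components of $x$ and $u$ near $L=1$ act as noise that keeps the agents' steps short. The components near $L=0$ follow a damped wave equation, with $u$ as the velocity. The wave spreads the weights of $x_t$ over order $t$ cells, but it also amplifies their part along the pads $\be_1$, which carry no information about $\mu$. This amplification cancels the gain from spreading.

\subsection{Failure to Learn}
\begin{theorem}\label{thm:main}
There are constants $K$, $n_0$ and $\rho>0$ with the following property. For every $n\ge n_0$ there is a connected graph $G_n$, with $Kn$ vertices and degrees at most $3K$, on which the process converges and $\Var[X(\infty)]\ge\rho$. There is also an infinite connected graph, with degrees at most $3K$, on which $\Var[X_v(t)]\ge\rho$ for all $v$ and $t$.
\end{theorem}
\begin{proof}
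Take $\eps$ and $T$ from Proposition~\ref{prop:stall}. Let $\be_0$ be the signal of cell $0$, and $\be_1$ one of its pads. Give each cell two further families of pads, indexed by $|i|\le T$. Let $\be_2$ be the normalized sum over $i$ of the $i$th pad of the first family in cell $i$. Define $\be_3$ in the same way from the second family.

The vectors \eqref{eq:init} are then rational, and the terms $\be_2$ and $\be_3$ give the independence needed in Proposition~\ref{prop:realize}. That proposition yields an infinite graph $G$, with $K$ vertices per cell, and a constant $M$. Put $n_0=20T$, and let $G_n$ be the quotient of $G$ by $S^n$.

The estimator of an agent at time $t$ is determined by its ball of radius $t$. So at time $T$ the agents of $G_n$ hold the shifts of $x_T$ and $x_T-u_T$, and afterwards they follow \eqref{eq:rec}. By Proposition~\ref{prop:stall}, the estimators over the leaders converge, and their variances stay above $\rho=|x_T|^2/2M$.

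For neighbors $v,w$, orthogonality gives
\[
\Var[X_v(t+1)-X_w(t)]=\Var[X_w(t)]-\Var[X_v(t+1)].
\]
As in \cite{MT}, it follows that all agents have the same limiting variance, and then that they all have the same limit. Finally, for fixed $t$ the variances on $G$ equal those on $G_n$ for large $n$.
\end{proof}

\section{Conclusion}
The graphs above are built for the purpose, and several questions remain.
\begin{itemize}
\item What is the smallest degree bound under which learning can fail?
\item Does it already fail on the shadowed line with independent signals? Our analysis needs the prepared state \eqref{eq:init}.
\item What happens on long intervals? The order $\sqrt{|V|}$ conjectured in \cite{MT} is not addressed here.
\end{itemize}

\appendix
\section{Analysis of the Shadowed Cycle}\label{app}
The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute, and $\eps$ is small in terms of them. Primes denote successive steps of \eqref{eq:rec}, and $\hat v=v/|v|$. Let $\theta=\sqrt L$. For a state $(x,u)$ put
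\[
E=|\theta x|^2,\quad U=|u|^2,\quad k=\ip x{Lu},\quad J=\ip u{Lu},\quad H=\sqrt{EU},
\]
\[
\alpha=\frac{|Lx|^2}E,\quad\beta=\frac JU,\quad\kappa=\frac kH,\quad
\delta^2=\frac{\ip{\theta x}{\omega\theta x}}E+\frac{\ip u{\omega u}}U,\quad
\gamma=\frac{\kappa(\alpha+\beta-1-\kappa^2)}{\alpha\beta-\kappa^2}.
\]
The state is \emph{balanced} if $|\alpha-\half|$, $|\beta-\half|$, $|\kappa|$ and $\delta$ are all at most $2\eps$.

By \eqref{eq:moments}, as $T\to\infty$ the initial state has
\[
U\sim\nu,\quad J\sim\frac\nu2,\quad k\sim\frac{\eta_2\nu}2,\quad
E\sim\frac{\nu(1+B_1+B_2)}{16m},\quad|Lx|^2\sim\frac{\nu(B_1+B_2)}{16m},
\]
and $\ip{\theta x}{\omega\theta x}=O(\nu/m^2)$. Hence
\begin{equation}\label{eq:start}
\alpha_T\to\half+\eps,\qquad\beta_T\to\half,\qquad\kappa_T\to\eps^2,\qquad\delta_T^2\lesssim1/T .
\end{equation}

The recursion commutes with multiplying $x$ and $u$ by positive constants. In the next three lemmas we therefore assume that the state is balanced and that $E=U=1$.

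\subsection{One Step}
Let $\phi=Lx-(k/U)u$ and $\chi=\theta(u-(k/E)x)$. The vectors $u,\phi,u'$ are an orthogonal basis of $\operatorname{span}(u,Lx,Lu)$. From \eqref{eq:rec},
\begin{equation}\label{eq:ids}
\begin{gathered}
x'=x-\frac E{|\phi|^2}\phi+\frac\Theta{U'}u',\qquad\Theta=fE+gk,\\
U=fk+gJ,\qquad bU=ak+eJ,\qquad\ip{Lu}{u'}=-U'/g .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:one}
The next three steps are well defined. In each of them $a,g=2+O(\eps)$ and $b,e,f=O(\eps)$. The resulting states have $E,U=1+O(\eps)$, $\alpha,\beta=\half+O(\eps)$ and $\kappa=O(\eps)$, and their values of $\delta$ are $O(\delta)$. Moreover
\[
\Theta=\gamma+O(\delta),\qquad(b+b')(1-\beta)=\gamma+O(\delta).
\]
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, $|\ip x{\omega u}|\le\delta$. Thus $\ip{Lx}{Lu}=\kappa+O(\delta)$ and $|Lu|^2=\beta+O(\delta^2)$, so $u,Lx,Lu$ are independent. The equations for $u'$ are $f\kappa+g\beta=1$ and $f\alpha+g(\kappa+O(\delta))=\kappa$. They give
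\[
f=-\frac{\kappa(1-\beta)}{\alpha\beta-\kappa^2}+O(\delta),\qquad
g=\frac{\alpha-\kappa^2}{\alpha\beta-\kappa^2}+O(\delta),
\]
and hence $\Theta=\gamma+O(\delta)$ and $u'=\tau u+O(\eps)$. Since $|\phi|^2=\alpha-\kappa^2$, \eqref{eq:ids} gives the estimates for $a,b,e$, and so $\theta x'=\tau\theta x+O(\eps)$. As $\tau^2=1-4\omega$, the estimates for $E',U',\alpha',\beta',\kappa'$ follow. Also $\delta'\lesssim\delta$, because $\theta x'$ and $u'$ are obtained from $\theta x$ and $u$ by bounded functions of $L$. The argument can now be repeated twice.

The condition $x'\perp(1-L)u$ gives $b(1-\beta)=k+O(\delta)$. Since $|\sqrt{1-L}\,(u'-u)|\lesssim\delta$, the next step gives $b'(1-\beta)=k'+O(\delta)$. Finally
\[
k'=-\ip{x'}{(1-L)u'}=\ip{x'}{\omega(fx+gu)}=f(1-\alpha)+O(\delta),
\]
so $k+k'=\gamma+O(\delta)$.
\end{proof}

We next introduce three quantities that are monotone or nearly so. For $0<z\le\eps$ let $B=(L+z)^{-1}$, and put
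\[
\sigma=\frac1g\sqrt{\frac{U'}U},\qquad
\mathsf H=\frac{EU-\Theta k}{|\phi||\chi|},\qquad
\Phi(z)=\ip x{LBx}\ip u{Bu}+z\ip x{Bu}^2 .
\]
Note that $\mathsf H\asymp H$. Also put
\[
d_u=|\hat u''-\hat u|,\qquad D^2=|\hat\phi+\hat\phi'|^2+|\hat\chi+\hat\chi'|^2 .
\]

\begin{lemma}\label{lem:mono}
The following hold at a balanced state and at its successor.
\begin{enumerate}
\item[(a)] $d_u^2\le2\log(\sigma'/\sigma)$, and
\[
\tfrac14-\sigma^2=(\beta-\half)^2+\frac{\ip u{\omega u}}U+\frac{\big(\kappa(1-\beta)-\ip x{\omega u}/H\big)^2}{\alpha-\kappa^2}.
\]
\item[(b)] $\log(\mathsf H'/\mathsf H)\le-\frac14D^2+O(d_u^2)$, and $\Theta'=\Theta+O(d_u)$.
\item[(c)] $\Phi'(z)\le(1+O(z))\Phi(z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $u\perp u',Lx'$, we have $\ip{u''}u=-g'\ip{Lu'}u=g'U'/g$. That is, $\ip{\hat u''}{\hat u}=\sigma/\sigma'$, which gives the inequality. Further, $\sigma$ is the distance of $L\hat u$ from $\operatorname{span}(u,Lx)$. So $\sigma^2=|L\hat u|^2-\beta^2-\ip{L\hat u}{\hat\phi}^2$, which is the identity. The identity holds at any state where the step is defined.

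(b) By \eqref{eq:rec} and \eqref{eq:ids},
\[
-\ip\phi{\phi'}=\frac{|\phi|^2(E'U'-\Theta k')}{EU'},\qquad
-\ip\chi{\chi'}=\frac{U'}g,\qquad g|\chi|^2=\frac{EU-\Theta k}E .
\]
Therefore
\[
\frac{\mathsf H'}{\mathsf H}=\big(1-\half|\hat\phi+\hat\phi'|^2\big)\big(1-\half|\hat\chi+\hat\chi'|^2\big)\,
\frac{E'U'-\Theta'k'}{E'U'-\Theta k'},
\]
and all three factors are positive. Expanding $u''$ gives $\Theta-\Theta'=\ip{u''}{x'-x}$, which equals $-E\ip{u''}\phi/|\phi|^2$ by \eqref{eq:ids}. Since $u''\perp\phi'$ and $u\perp\phi,\phi'$,
\[
\ip{\hat u''}{\hat\phi}=\ip{\hat u''-\hat u}{\hat\phi+\hat\phi'} .
\]
So $\Theta-\Theta'=O(d_uD)$, and both claims follow.

(c) Let $W=(x,u)$ and
\[
\mathsf N=\begin{pmatrix}\ip x{LBx}&\ip x{LBu}\\ \ip x{LBu}&\ip u{LBu}-U\end{pmatrix},\quad
\mathsf D=\begin{pmatrix}a&f\\e&g\end{pmatrix},\quad
\mathsf T=\begin{pmatrix}1&0\\b&1\end{pmatrix}+z\mathsf D .
\]
Since $LB=1-zB$ and $x\perp u$, we have $z\Phi=-\det\mathsf N$. Now $W'=W\mathsf T-(L+z)W\mathsf D$, and $W'^*LW=\operatorname{diag}(0,-U'/g)$. Using \eqref{eq:ids} we get $\mathsf N'=\mathsf T^\top\mathsf N\mathsf T+\mathsf R$, with the symmetric remainder
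\[
\mathsf R=\begin{pmatrix}-(aE+ek)&zeU\\-\Theta&zgU\end{pmatrix}\mathsf T+\begin{pmatrix}0&0\\ \Theta&0\end{pmatrix}.
\]
By Lemma~\ref{lem:one}, $\mathsf R_{11}\le-1$, $\mathsf R_{22}\ge z$ and $\mathsf R_{12}=O(\eps z)$. Also $\mathsf N'_{11}\ge0\ge\mathsf N'_{22}$ and $|\mathsf N'_{12}|^2\le\mathsf N'_{11}U'$. Hence
\[
(\det\mathsf T)^2z\Phi=-\det(\mathsf N'-\mathsf R)\ge z\Phi'+z(\mathsf N'_{11}+1)-2|\mathsf N'_{12}\mathsf R_{12}|\ge z\Phi' .
\]
It remains to note that $\det\mathsf T=1+O(z)$.
\end{proof}

\subsection{Two Steps}
Write $v_-$ and $v_+$ for the spectral projections of $v$ on $L\le\half$ and $L>\half$. Put $P=|\theta x_-|$ and $Q=|u_-|$. In a balanced state $P^2$, $Q^2$, $|x_+|^2$ and $|u_+|^2$ are $\half+O(\eps)$, and $\ip{x_+}{u_+}=O(\eps)$.

For the lower part of the spectrum define the unit vectors $p=\theta x_-/P$ and $q=u_-/Q$, the number $w=\ip p{\theta q}$, and
\[
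\rho_p=\theta q-wp,\quad\rho_q=\theta p-wq,\quad
\zeta_p=\theta\rho_q-|\rho_q|^2p,\quad\zeta_q=\theta\rho_p-|\rho_p|^2q .
\]
Each of these four vectors is orthogonal to the vector in its subscript.

For the upper part let $\Pi=\operatorname{span}(x_+,u_+)$, and let $F:\R^2\to\Pi$ be an isometry. Put $\bar L=1-L$, $\Lambda=F^*\bar LF$ and $\Xi=\bar LF-F\Lambda$. We use the Hilbert--Schmidt norm for such maps. Finally set
\begin{gather*}
r^2=|\rho_p|^2+|\rho_q|^2,\qquad\zeta^2=|\zeta_p|^2+|\zeta_q|^2+|\Xi|^2,\qquad\cE=r\zeta+\zeta^2+\delta r^2,\\
I_-=|\theta p|^2+|\theta q|^2-w^2=w^2+r^2,\qquad I_+=\operatorname{tr}\Lambda,\qquad I=I_-+I_+ .
\end{gather*}
Then $I\asymp\delta^2$, here and two steps later, and $|w|,r,\zeta\lesssim\delta$. Let $\Psi$ be the Gram determinant of $x_+,u_+$ divided by that of $x(1),u(1)$. The latter is nonzero initially, and the proof below shows that it remains so.

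\begin{lemma}\label{lem:two}
We have $d_u\lesssim\delta$, and there is a number $c=(2+O(\eps))\gamma+O(\delta)$ such that
\begin{gather}
r\lesssim D+\zeta,\qquad|c||\rho_q|\lesssim d_u+\zeta+\delta r,\label{t1}\\
|\kappa''-\kappa|\lesssim|c|r^2+\cE,\qquad|\alpha''-\alpha|\lesssim|\kappa c|r^2+\cE,\label{t2}\\
w''-w=c(|\rho_p|^2-|\rho_q|^2)+O(\cE),\qquad\log(Q''/Q)=-cw+O(\delta^2),\label{t3}\\
I''-I\le-\zeta^2+O(\eps Ir^2),\qquad\Psi''\le e^{-I_+}\Psi .\label{t4}
\end{gather}
\end{lemma}
\begin{proof}
\emph{Step 1: the lower part.} We have $(x'',u'')=(x,u)\mathsf M(L)$ for a quadratic matrix polynomial $\mathsf M$. Its coefficients are within $O(\eps)$ of those of $(1-2L)^2\,\mathrm{Id}$. With $b_2=b+b'$ and $f_2=f+f'$,
\[
\mathsf M_{11}(0)=\mathsf M_{22}(0)=1,\qquad\mathsf M_{21}(0)=b_2,\qquad\mathsf M_{12}=-f_2L+O(\eps)L^2 .
\]
The definitions give
\[
Lq=(w^2+|\rho_p|^2)q+w\rho_q+\zeta_q,\qquad L\rho_q=\theta\zeta_p+|\rho_q|^2(wq+\rho_q),
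\]
and the same with $p$ and $q$ exchanged. Consequently, modulo $\R q$,
\begin{equation}\label{eq:mod}
Lq\equiv w\rho_q+\zeta_q,\quad L^2q\equiv L\zeta_q+O(\delta\zeta+\delta^2r),\quad
\theta^3p,\ \theta^5p\equiv O(\zeta+\delta^2r),
\end{equation}
and symmetrically modulo $\R p$. Furthermore
\[
\ip{u''_-}q=Q-f_2Pw+O(\delta^2),\qquad\ip{\theta x''_-}p=P+O(\delta).
\]
It follows that $p''$ and $q''$ are positive multiples of $p+\xi$ and $q+\upsilon$, where $\xi\perp p$, $\upsilon\perp q$ and
\begin{equation}\label{eq:tangent}
\begin{aligned}
\xi&=c_p\rho_p-4\bar L\zeta_p+O(\eps(\zeta+\delta r)),&\quad c_p&=b_2Q/P-4w,\\
\upsilon&=-c_q\rho_q-4\bar L\zeta_q+O(\eps(\zeta+\delta r)),&c_q&=f_2P/Q+4w .
\end{aligned}
\end{equation}
Both $c_p$ and $c_q$ are $O(\eps)$. We take $c=c_p$, which has the stated form by Lemma~\ref{lem:one}.

\emph{Step 2: the whole vectors.} Let $\Delta_u=\hat u''-u$ and $\Delta_x=\theta x''/\sqrt{E''}-\theta x$, and put $d=|\Delta_u|+|\Delta_x|$. By Lemma~\ref{lem:one}, $d=O(\eps)$. A polynomial in $L$ with bounded degree and coefficients maps unit vectors of $\Pi$ to within $O(\zeta)$ of $\Pi$. With \eqref{eq:mod}, this shows that $u,u',Lx'$ and $Lx$ are within $O(r+\zeta)$ of the three dimensional space $\Sigma=\R q\oplus\Pi$.

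Up to $O(\eps)$, the first three of these vectors are $u_-+u_+$, $u_--u_+$ and $-x_+$. So their projections form a basis of $\Sigma$ with bounded condition number. The vector $\Delta_u$ is orthogonal to $u'$ and $Lx'$, and $\ip{\Delta_u}u=-d_u^2/2$. Its projection on $\Sigma$ is therefore $O(d_u(d_u+r+\zeta))$. As $u\in\Sigma$, we conclude that
\[
d_u\lesssim\operatorname{dist}(\hat u'',\Sigma)\lesssim|\upsilon|+\zeta .
\]

The same argument applies to $\Delta_x$ and the space $\R p\oplus\theta\Pi$. Here the three vectors are $\theta x,\theta x',\theta u'$, the last two being orthogonal to $\Delta_x$, and the fourth vector is $\theta u$. Altogether
\begin{equation}\label{eq:d}
d\lesssim|\xi|+|\upsilon|+\zeta\lesssim\eps r+\zeta,\qquad
|\ip{\Delta_u}{Lx}|+|\ip{\Delta_x}{\theta u}|\lesssim d(r+\zeta).
\end{equation}
In particular $d\lesssim\delta$. Comparing the norms of the lower parts then gives $E'',U''=1+O(\delta)$.

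\emph{Step 3: the two speeds agree.} Expanding $\mathsf M$ gives
\begin{align*}
\ip{x''_-}{u''_-}-\ip{x_-}{u_-}&=b_2Q^2-f_2P^2-8wPQ+O(\eps\delta)\\
&=PQ(c_p-c_q)+O(\eps\delta).
\end{align*}
Since $x\perp u$ and $x''\perp u''$, the left side equals $\ip{x_+}{u_+}-\ip{x''_+}{u''_+}$, which is $O(d+\eps\delta)$. Hence $c_p-c_q=O(\eps\delta+\zeta)$, and \eqref{eq:tangent} remains true with $c_q$ replaced by $c$. Thus $d\lesssim(|c|+\delta)r+\zeta$.

\emph{Step 4: proof of \eqref{t1}--\eqref{t3}.} The lower part of $\hat\phi+\hat\phi'$ is $F_1(L)\theta p+F_2(L)q$, where $F_1,F_2$ are polynomials of degree at most two with bounded coefficients, and $F_1(0)=2+O(\eps)$. So \eqref{eq:mod} gives $|\rho_q|\lesssim D+\zeta+\delta r$. The vector $\hat\chi+\hat\chi'$ gives the same bound for $\rho_p$. This proves the first half of \eqref{t1}. The second half follows from \eqref{eq:tangent} and $|\upsilon|\lesssim d_u$.

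Next,
\[
\kappa''-\kappa=\ip{\Delta_x}{\theta u}+\ip{\Delta_u}{Lx}+O(d^2),\qquad
\alpha''-\alpha=2\ip{\Delta_x}{\theta Lx}+O(d^2).
\]
Here $Lx=\kappa u+\phi$, and by \eqref{eq:ids} $\phi$ is a bounded combination of $x,x',u'$. Hence $\alpha''-\alpha=2\kappa\ip{\Delta_x}{\theta u}+O(d^2)$. Now \eqref{t2} follows from \eqref{eq:d}, Step 3 and $|c|\lesssim|\kappa|+\delta$.

For \eqref{t3} we have
\begin{equation}\label{eq:w}
w''-w=\ip\xi{\rho_p}+\ip\upsilon{\rho_q}+O\big(|\xi||\theta\upsilon|+\delta|\xi|^2+\delta|\upsilon|^2\big).
\end{equation}
Since $|\theta\rho_q|\le\zeta+r^2$, the error is $O((\eps r+\zeta)(\zeta+\delta r))$. This gives the first half of \eqref{t3}. The second half follows from the formula for $\ip{u''_-}q$, because $f_2P/Q=c+O(\delta)$ and $|\upsilon|\lesssim\delta$.

\emph{Step 5: proof of \eqref{t4}.} We use $|\theta p''|\le|\theta(p+\xi)|$, the same for $q$, and $-w''^2\le-w^2-2w(w''-w)$. With \eqref{eq:w},
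\[
I_-''-I_-\le2\ip\xi{\zeta_p}+2\ip\upsilon{\zeta_q}+|\theta\xi|^2+|\theta\upsilon|^2+O(\eps(\zeta^2+\delta^2r^2)).
\]
Substitute \eqref{eq:tangent}. In the first two terms the contributions of $c$ cancel, since
\[
\ip{\rho_p}{\zeta_p}=\ip{\rho_p}{\theta\rho_q}=\ip{\rho_q}{\zeta_q}.
\]
In the next two terms they are absorbed by the error. We also have
\begin{equation}\label{eq:poly}
8(1-\lambda)-16\lambda(1-\lambda)^2\ge2\qquad(0\le\lambda\le\half).
\end{equation}
Therefore $I_-''-I_-\le-2|\zeta_p|^2-2|\zeta_q|^2+O(\eps(\zeta^2+\delta^2r^2))$.

For the upper part write $(x_+,u_+)=F\mathsf C$. Then $(x''_+,u''_+)=\tilde F\,\mathsf C\,\mathsf M(1)$, where
\[
\tilde F=F-\bar LF\mathsf B_1+\bar L^2F\mathsf B_2,\qquad\mathsf B_1,\mathsf B_2=4\,\mathrm{Id}+O(\eps).
\]
We have $\bar LF=F\Lambda+\Xi$ and $\bar L^2F=F\Lambda^2+\Xi\Lambda+\bar L\Xi$. So $\Pi''$ is the range of $F+\Upsilon$, for some $\Upsilon=-4L\Xi+O(\eps|\Xi|)$ with $F^*\Upsilon=0$. Applying \eqref{eq:poly} to $\bar L$,
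\[
I_+''\le I_++2\ip\Upsilon\Xi+\ip\Upsilon{\bar L\Upsilon}\le I_+-(2-O(\eps))|\Xi|^2 .
\]
This proves the first half of \eqref{t4}.

Finally, $\mathrm{Id}-\lambda\mathsf B_1+\lambda^2\mathsf B_2$ has operator norm at most $1-\lambda$ for $0\le\lambda\le\half$. Thus $|\tilde F|^2\le2-I_+$. The invertible factor $\mathsf M(1)$ cancels in $\Psi$, and so $\Psi''/\Psi=\det(\tilde F^*\tilde F)\le e^{|\tilde F|^2-2}\le e^{-I_+}$.
\end{proof}

\subsection{All Times}
We now drop the normalization $E=U=1$. Let $\bar t=\min(t,n/10)$. We take $T$ large in terms of $\eps$, and $o(1)$ refers to $T\to\infty$, uniformly in $n$ and $t$. Unless stated otherwise, times and sums range over even integers that are at least $T$. The \emph{blocks} are the intervals $[2^jT,2^{j+1}T)\cap[T,n/10)$, together with $[n/10,\infty)$.

\begin{lemma}\label{lem:forever}
For every even $s\ge T$,
\begin{equation}\label{eq:hyp}
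|\alpha_s-\half-\eps|\le\tfrac\eps4,\quad|\beta_s-\half|\le\tfrac\eps4,\quad
\bar s^{-1/100}\le\kappa_s\le\eps,\quad\delta_s\le\bar s^{-1/10}.
\end{equation}
\end{lemma}
\begin{proof}
This holds at $T$ by \eqref{eq:start}. Assume it for $s\le t$; we prove it at $t+2$. For $s\le t$ the state is balanced, and
\begin{equation}\label{eq:c}
c_s\asymp\gamma_s\asymp\eps\kappa_s,\qquad\delta_s=o(c_s).
\end{equation}

\emph{Step 1: polynomial bounds.} The value $u_s(0)$ is constant and has norm $1+o(1)$. Also $x_{s+2}(0)=x_s(0)+(b_s+b_{s+1})u_T(0)$. Put $A_s=\ip{x_s(0)}{u_s(0)}$. Then $A_T=\eta_2\asymp T^{-1/2}$, and by Lemma~\ref{lem:one}
\begin{equation}\label{eq:A}
A_{s+2}-A_s\asymp c_sE_s/H_s>0 .
\end{equation}

The vectors $x_s$ and $u_s$ have degree at most $s$ in $L$. A vector $v$ of degree $j<n/2$ involves $2j+1$ shifts, so Cauchy--Schwarz gives
\begin{equation}\label{eq:point}
|v(\lambda)|^2\le(2j+1)|v|^2\qquad(0\le\lambda\le1).
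\end{equation}
For $s\le n/10$ we obtain $U_s\gtrsim1/s$. The coefficients of $x_s$ along the shifts of $\be_0$ sum to one and vanish outside $[-s,s]$. The sum of their squared differences is at most $4E_s$, so $E_s\gtrsim s^{-3}$.

For $s>n/10$ we use $x_s\perp u_s$. In the inner product given by \eqref{eq:parseval}, the term $i=0$ is $A_s/n$. The other terms sum to at most $H_s/\sqrt{\lambda_1}\le nH_s$ in absolute value. So $H_s\ge A_T/n^2$. In both cases
\begin{equation}\label{eq:Hlow}
H_s\gtrsim\bar s^{-3}.
\end{equation}

\emph{Step 2: summing the errors.} By Lemma~\ref{lem:mono}(a) and \eqref{eq:start}, $\sigma$ is nondecreasing and lies between $\half-O(\eps^4)$ and $\half$. Summing over times of both parities up to $t+1$,
\begin{equation}\label{eq:du}
\sum d_u^2\lesssim\eps^4 .
\end{equation}
Lemma~\ref{lem:mono}(b) now gives $H_s\lesssim H_{s'}$ for $s'\le s\le t$. With \eqref{eq:Hlow} it also gives $\sum_{s\le t}D_s^2\lesssim\log\bar t$. By \eqref{t4}, $\sum\zeta_s^2\le I_T+O(\eps)\sum I_sr_s^2$. Inserting both bounds in \eqref{t1}, and absorbing the last sum,
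\begin{equation}\label{eq:r}
\sum_{s\le t}r_s^2\lesssim\log\bar t .
\end{equation}
The same holds with any earlier time in place of $t$.

Consider the times up to $t$ in a block with left endpoint $s_0$. By \eqref{t4}, \eqref{eq:hyp} and \eqref{eq:r}, they satisfy $\sum\zeta_s^2\lesssim s_0^{-1/5}\log s_0$. By Cauchy--Schwarz they also satisfy $\sum\cE_s\lesssim s_0^{-1/10}\log s_0$. Summing over blocks,
\begin{equation}\label{eq:err}
\sum_{s\le t}\cE_s/\kappa_s=o(1).
\end{equation}

\emph{Step 3: the bound on $\delta$.} Let $t_0\le\bar t$ be even. By \eqref{eq:point}, applied to $Lx$ and $u$ at $\lambda=1$, we have $\Psi_{t_0}\gtrsim t_0^{-2}$. The Gram determinant of $x_T(1),u_T(1)$ is at least $\eta_1^2$, so $\Psi_T\lesssim T$. By \eqref{t4},
\[
\sum_{s\le t_0}I_{+,s}\lesssim\log t_0 .
\]

Multiplying the second part of \eqref{t3} by $w_s$ gives
\[
c_sw_s^2=-w_s(\log Q_{s+2}-\log Q_s)+O\big(\delta_s(w_s^2+r_s^2+I_{+,s})\big).
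\]
Here $Q_s^2\asymp U_s=H_s^2/E_s$, so Steps 1 and 2 give $|\log Q_s|\lesssim\log t_0$. The first part of \eqref{t3} gives $\sum_{s\le t_0}|w_{s+2}-w_s|\lesssim\log t_0$. Sum by parts, and absorb $\delta_sw_s^2$ on the left using \eqref{eq:c}. This yields $\sum_{s\le t_0}c_sw_s^2\lesssim\log^2t_0$. Since $c_s\gtrsim\eps t_0^{-1/100}$, we get $\sum_{s\le t_0}I_s\le t_0^{1/50}$ for large $T$. Consequently
\begin{equation}\label{eq:good}
I_s\lesssim\bar t^{-49/50}\quad\text{for some even }s\in[T,\bar t\,].
\end{equation}
(If $\bar t\le2T$, take $s=T$.) By \eqref{t4} and \eqref{eq:r}, $I_{t+2}\le\bar t^{O(\eps)}I_s$. This gives the required bound on $\delta_{t+2}$.

\emph{Step 4: the bounds on $\beta$ and $\kappa$.} Since $\sigma_{t+2}\ge\sigma_T$, the identity in Lemma~\ref{lem:mono}(a) gives $|\beta_{t+2}-\half|+|\kappa_{t+2}|\lesssim\eps^2$. By \eqref{t2} and \eqref{eq:c},
\[
\kappa_{s+2}/\kappa_s=1+O(\eps r_s^2+\cE_s/\kappa_s).
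\]
With \eqref{eq:r} and \eqref{eq:err} this gives $\kappa_{t+2}\ge\half\eps^2\bar t^{-O(\eps)}\ge\bar t^{-1/100}$.

\emph{Step 5: the bound on $\alpha$.} By \eqref{t3},
\[
\kappa_sc_sr_s^2=\kappa_s(w_{s+2}-w_s)+2\kappa_sc_s|\rho_{q,s}|^2+O(\cE_s).
\]
We have $|w_{s+2}||\kappa_{s+2}-\kappa_s|\lesssim\cE_s$. Summation by parts therefore shows that the first terms on the right sum to $o(1)$. By \eqref{t1} and \eqref{eq:c}, the second term is $O(\eps^{-1}(d_{u,s}^2+\cE_s))$. So \eqref{eq:du} and \eqref{eq:err} give $\sum\kappa_sc_sr_s^2\lesssim\eps^3+o(1)$. By \eqref{t2}, $|\alpha_{t+2}-\alpha_T|\lesssim\eps^3+o(1)$. This completes the induction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stall}]
By Lemmas~\ref{lem:one} and~\ref{lem:forever} the recursion is defined at all times, and the estimates in the last proof hold for every even $t$. By Lemma~\ref{lem:one}, Lemma~\ref{lem:mono}(b) and $d_u\lesssim\delta$, both $\Theta_t/H_t$ and $\Theta_{t+1}/H_t$ equal $\gamma_t+O(\delta_t)$. They are positive by \eqref{eq:c}.

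Fix an even $t$, put $z=1/\bar t$, and take $s$ as in \eqref{eq:good}. Jensen's inequality, applied to the spectral measures of $p$ and $q$ at time $s$, gives
\[
\Phi_s(z)\gtrsim H_s^2/(I_s+z)^2 .
\]
By Lemma~\ref{lem:mono}(c) and $s\le1/z$, we have $\Phi_s(z)\lesssim\Phi_T(z)$. By Cauchy--Schwarz, $LB+zB=1$ and $|u_T(\lambda)|\le2$,
\[
\Phi_T(z)\le|x_T|^2\ip{u_T}{Bu_T}\lesssim\frac{|x_T|^2}n\sum_i\frac1{\lambda_i+z}\lesssim|x_T|^2\,\bar t^{1/2}.
\]
Therefore $H_t\lesssim H_s\lesssim|x_T|\,\bar t^{-0.73}$. By \eqref{eq:A} and $c_t\gtrsim\eps\bar t^{-0.01}$,
\[
E_t\lesssim\eps^{-1}|x_T|\,\bar t^{-0.72}(A_{t+2}-A_t).
\]
The sequence $A_t$ is positive and increasing. Since $|x_t|\le|x_T|$, \eqref{eq:point} and \eqref{eq:parseval} give $A_t\lesssim|x_T|\,\bar t^{1/2}$. Summing over blocks,
\[
\sum_tE_t\lesssim\eps^{-1}T^{-0.22}|x_T|^2 .
\]

By \eqref{eq:rec}, $|x|^2-|x'|^2=aE+ek$. So Lemma~\ref{lem:one} gives $|x_t|^2-|x_{t+2}|^2\lesssim E_t$. For large $T$ the total decrease of $|x_t|^2$ is thus at most $\half|x_T|^2$.

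It remains to prove convergence. Since $E_t\to0$, we have $x_t(\lambda_i)\to0$ for $i\ne0$. Along even times $x_t(0)$ is bounded and moves monotonically in the direction $u_T(0)$, so it converges. Finally $|x_{t+1}-x_t|^2=|x_t|^2-|x_{t+1}|^2\to0$, so the odd times have the same limit.
\end{proof}

\end{document}
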